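# The Price of State-Dependent Importance Sampling in Likelihood Ratio Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a Markovian system fails within a regenerative cycle can be estimated with zero variance by a change of measure that depends only on the current state. We determine how much such changes of measure can lose, relative to history-dependent ones, when the likelihood ratio method is used to estimate a derivative of this probability. Up to polynomial factors, the worst-case loss in second moment for models with $N$ operational states is $2^{\sqrt{2N}}$ if the paths to failure form an acyclic graph, and $4^N$ in general. The upper bounds hold for arbitrary rates and for scores of either sign. The acyclic lower bound comes from a highly dependable system with two component types, failure propagation and group repair. In this system, balanced failure biasing can be tuned to within a constant factor of the best state-dependent scheme as failures become rare, while one bit of memory gives vanishing relative error.

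KEYWORDS: gradient estimation, state-dependent importance sampling, dependability models, variance lower bounds.

## 1 Introduction

This paper asks how far importance sampling can improve the likelihood ratio gradient estimators of Nakayama, Goyal and Glynn [13]. In their experiments, failure biasing helped the sensitivities about as much as it helped the performance measures. Nakayama [10, 11, 12] later proved bounded relative error results for derivatives, paralleling those of Shahabuddin [15] for the measures. Those results fix the model and let the failure rates tend to zero.

For the failure probability itself one can do much better. Its zero-variance change of measure is state-dependent, and approximations to it can have vanishing relative error [9]. We show that this improvement does not always extend to derivatives, and we find the worst-case size of the gap. Our contributions are as follows.

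1. We construct a model with $N=(n+1)(n+2)/2$ operational states in which *every* state-dependent change of measure leaves the derivative estimator with relative second moment at least $(1-o(1))2^{n-1}$ as failures become rare. A sampler with one bit of memory attains $1+o(1)$ (see Section 4.1).

2. We prove that this example is the worst possible, up to a polynomial factor, among models whose failure paths form an acyclic graph. We also determine the worst case when cycles are allowed (see Theorem 1).

3. The upper bounds do not involve the rates. Hence, on a fixed state space, a state-dependent change of measure gives the derivative estimator bounded relative error whenever any change of measure does. No rarity parametrization is needed, and high-probability cycles are allowed (see Corollary 1).

4. The exponential lower bound extends to mixtures of a bounded number of state-dependent laws and to the steady-state gradient estimator of [13]. In a minimax form, it extends to all unbiased single-path estimators that use only the rates at visited states (see Sections 4.1 and 5).

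The sensitivity in our main example is small relative to the performance measure. Section 4.1 shows that this is unavoidable when scores are bounded, so there is no conflict with the findings of [13] on the largest sensitivities.

It is known that the optimal law for an additive functional is generally not Markovian when one likelihood ratio multiplies the whole sum. Awad, Glynn and Rubinstein [1] restore the Markov property for cumulative rewards by using a filtered estimator. The unrestricted optimal law for gradients appears in [3] and [14], and [14] projects it onto Markov policies. The closest lower bounds that we know concern a given kernel over a long horizon [6], a change of measure suggested by large deviations [5], or state-independent sampling of heavy-tailed sums [2]. Here the kernel may be optimized separately in every state, and the lower bounds are matched by upper bounds.

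Section 2 defines the problem, and Section 3 states the main theorem. Section 4 presents the two extremal examples, and Section 5 treats other estimators. Section 6 lists open questions. The longer proofs are collected in the Appendix.

## 2 Problem Setting

### 2.1 Markovian Model

Consider a continuous-time Markov chain whose rates depend on a real parameter $\theta$. We assume the following.

**A1.** The state space is finite and is partitioned into operational states $O$ and failed states $F\neq\emptyset$. The chain starts in state $0\in O$.

**A2.** The rates are continuously differentiable in $\theta$.

**A3.** The chain is irreducible, and the set of transitions with positive rate does not depend on $\theta$.

Let $X_0,X_1,\dots$ be the embedded chain, with transition matrix $P$, and let $\tau=\min\{k\ge1:X_k\in F\cup\{0\}\}$. A *failure path* is a possible value $\omega$ of $(X_0,\dots,X_\tau)$ that ends in $F$. Write $\Omega$ for the set of failure paths and $\gamma=\sum_{\omega\in\Omega}P(\omega)$. This is the rare-event term in the ratio formula for the mean time to failure.

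We call the model *acyclic* if the transitions that occur on failure paths form no directed cycle.

All quantities are evaluated at a nominal value $\theta_0$. After discrete-time conversion, the likelihood ratio formula [13, Section 4.1] is

$$
\gamma'=\sum_{\omega\in\Omega}P(\omega)S(\omega),\qquad S=\sum_{k<\tau}s(X_k,X_{k+1}),\qquad s(x,y)=\frac{P'(x,y)}{P(x,y)}.
$$

Put $b=\sum_{\omega\in\Omega}P(\omega)|S(\omega)|$. We exclude the trivial case by assuming

**A4.** $b>0$.

### 2.2 Changes of Measure

Let $Q$ be a law on paths that uses only transitions of the model. If $Q(\omega)>0$ for every failure path with $S(\omega)\ne0$, then

$$
D=1_\Omega\,S\,P/Q \tag{2.1}
$$

is unbiased for $\gamma'$ under $Q$. Define

$$
R(Q)=\frac1{b^2}\sum_{\omega\in\Omega}\frac{P(\omega)^2S(\omega)^2}{Q(\omega)},
$$

where $0/0=0$ and a positive number divided by zero is infinite. When $\gamma'\neq0$, the squared coefficient of variation of $D$ is $R(Q)(b/\gamma')^2-1$.

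The Schwarz inequality gives $R(Q)\ge1$, with equality for $Q=1_\Omega P|S|/b$. Thus $R(Q)$ is the factor lost relative to the best history-dependent scheme.

A law is *state-dependent* if $Q(\omega)=\prod_{k<\tau}Q(X_k,X_{k+1})$ for some transition matrix $Q$. The matrix may be chosen with full knowledge of the model. Up to time $\tau$, all three failure biasing methods of [13] have this form. Let $R^*$ be the infimum of $R(Q)$ over state-dependent laws.

## 3 The Worst-Case Loss

Let $W(N)$ be the supremum of $R^*$ over models satisfying A1–A4 with at most $N$ operational states. Let $W_a(N)$ be the supremum over the acyclic models among them.

**Theorem 1** *There is an absolute constant $\kappa_0$ such that, for all $N\ge3$,*

$$
\tfrac1{12}\,2^{\sqrt{2N}}\le W_a(N)\le 4N^4\,2^{\sqrt{2N}}, \tag{3.1}
$$

$$
\tfrac1{16}\,4^N\le W(N)\le \kappa_0N^4\,4^N. \tag{3.2}
$$

The lower bounds are derived in Section 4 and the upper bounds in the Appendix.

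**Corollary 1** *Consider any family of models satisfying A1–A4, with $\gamma'\ne0$ and a bounded number of operational states. The following are equivalent:*

1. *Some choice of sampling laws gives (2.1) bounded relative error.*
2. *The ratio $b/|\gamma'|$ is bounded.*
3. *Some choice of state-dependent laws gives (2.1) bounded relative error.*

**Proof.** Statement 1 implies 2 because $R\ge1$. Statement 2 implies 3 by (3.2), and 3 is a special case of 1. ∎

### 3.1 Mixing Two Phases to Reduce Variance

We now describe the laws behind the upper bounds. Let $O^+$ be the set of operational states on failure paths. For $x\in O$, let $h(x)$ be the probability that $X_\tau\in F$ starting from $x$, and set $h=1$ on $F$. Conditioning on failure gives the transition matrix

$$
p(x,y)=P(x,y)\frac{h(y)}{h(x)}1_{\{y\ne0\}},\qquad x\in O^+.
$$

This is the zero-variance kernel for $\gamma$. Write $\mathbf P_x$ and $\mathbf E_x$ for probability and expectation under $p$, starting from $x$. Since $p(\omega)=P(\omega)/\gamma$,

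$$
R(Q)=\frac1{(\mathbf E_0|S|)^2}\sum_{\omega\in\Omega}\frac{p(\omega)^2S(\omega)^2}{Q(\omega)}. \tag{3.3}
$$

Given positive rewards $c(x,y)$, let $C=\sum_{k<\tau}c(X_k,X_{k+1})$. Set $v(x)=\mathbf E_xC$ on $O^+$ and $v=0$ on $F$, and define

$$
A(x,y)=p(x,y)\frac{v(y)}{v(x)},\qquad B(x,y)=p(x,y)\frac{c(x,y)}{v(x)}.
$$

The rows of $A+B$ sum to one.

The law $\pi(\omega)=p(\omega)C(\omega)/v(0)$ can be generated in two phases, by the standard device of size-biasing one summand. In the first phase, the sampler moves from $x$ to $y$ and keeps its phase with probability $A(x,y)$. It moves to $y$ and switches phase with probability $B(x,y)$. In the second phase it follows $p$. The probability of generating $\omega$ with a switch on the transition out of $X_j$ is

$$
\pi(\omega,j)=\prod_{k<j}A(X_k,X_{k+1})\;B(X_j,X_{j+1})\prod_{j<k<\tau}p(X_k,X_{k+1})=\frac{p(\omega)c(X_j,X_{j+1})}{v(0)}. \tag{3.4}
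$$

A state-dependent sampler cannot remember its phase. We therefore use

$$
Q_w(x,y)=w_x[A(x,y)+B(x,y)]+(1-w_x)p(x,y),\qquad 0<w_x<1. \tag{3.5}
$$

For general models, $w_x=1/2$ suffices. For acyclic models, we bound the loss in the first phase by a product over states along which $v$ increases. The loss in the second phase is bounded by a product over states along which $v$ decreases. An increasing and a decreasing sequence share at most one state, and this is the source of the square root in (3.1).

## 4 Two Extremal Examples

### 4.1 A Triangular Example

The system has $n+1$ components of type 1 and $n$ of type 2. In state $(i,j)$, $i$ components of type 1 and $j$ of type 2 are down. The operational states are $0=(0,0)$ and the pairs with $1\le i\le n$ and $0\le j\le i$, so there are $(n+1)(n+2)/2$ of them. The failed states are $(n+1,j)$ for $0\le j\le n$.

| From | To | Rate |
|---|---|---|
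| $0$ | $(m,0)$, $1\le m\le n$ | $\varepsilon/n$ |
| $(i,j)$, $j<i\le n$ | $(i+1,j)$ | $\varepsilon$ |
| $(i,j)$, $j<i\le n$ | $(i,j+1)$ | $\varepsilon$ |
| $(i,i)$, $1\le i\le n$ | $(i+1,i)$ | $\theta$ |
| any state other than $0$ | $0$ | $1$ |

Thus the first failure takes down a uniformly distributed number of type 1 components, and a repair restores the whole system. We take $\theta_0=\varepsilon$, so all failure rates have the same order. The model is acyclic. Order symbols refer to $\varepsilon\to0$ with $n$ fixed, unless stated otherwise.

Call the states $(m,m)$ with $m\ge1$ *diagonal*. On a failure path, $S$ equals $\sigma=1/[\varepsilon(1+\varepsilon)]$ times the number of diagonal states visited. Hence $b=\gamma'$, and $R(Q)$ is exactly the relative second moment of $D$.

Let $\omega_m$ be the path

$$
0\to(m,0)\to(m,1)\to\cdots\to(m,m)\to(m+1,m)\to\cdots\to(n+1,m).
$$

These $n$ paths have score $\sigma$ and equal probabilities, each at least $\varepsilon^{n+1}[1-2(n+1)\varepsilon]/n$.

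A general failure path through $(m,m)$ enters at some $(m-e,0)$ and ends at some $(n+1,m+f)$, with $e,f\ge0$. For given $m,e,f$ there are at most $(n+1)^{e+f}$ such paths. Each has probability at most $\varepsilon^{n+1+e+f}/n$. For $\varepsilon<1/[4(n+1)]$, summing gives $\gamma'\le\sigma\varepsilon^{n+1}[1-(n+1)\varepsilon]^{-2}$, and so

$$
\frac\beta n\le\frac{P(\omega_m)S(\omega_m)}{\gamma'}\le\frac1n,\qquad \beta=1-4(n+1)\varepsilon. \tag{4.1}
$$

Any two of these dominant paths meet at a state and leave it in different directions. This leads to the following result, proved in the Appendix.

**Theorem 2** *In the triangular example, let $n\ge1$ and $0<\varepsilon<1/[4(n+1)]$.*

1. *Every state-dependent law satisfies $R(Q)\ge\beta^22^{n-1}$. More generally, every mixture of $r$ state-dependent laws satisfies $R(Q)\ge\beta^22^{n/r-1}/r$.*

2. *Let $\bar D$ be the average of $M$ independent copies of (2.1) under a state-dependent law. For every integer $\ell\ge1$,*
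$$
\Pr\{\bar D\ge\gamma'/2\}\le \frac{2\ell}n+8(n+1)\varepsilon+Mn2^{-\ell}.
$$

For example, take $n=40$ and $\varepsilon=10^{-4}$. There are 861 operational states, and every state-dependent law gives a squared coefficient of variation above $5\times10^{11}$. By part 2, if $n\to\infty$, $n\varepsilon\to0$ and $M=2^{o(n)}$, the estimate is less than half the true value with probability tending to one.

To obtain the lower bound in (3.1), take the largest $n$ with $(n+1)(n+2)/2\le N$. Then $\sqrt{2N}<n+5/2$. Letting $\varepsilon\to0$ gives $W_a(N)\ge2^{n-1}\ge2^{\sqrt{2N}}/12$.

Balanced failure biasing, the *Bias1/Balancing* method of [13], nearly attains the bound in part 1. With biasing parameter $\rho\in(0,1)$, it assigns $\omega_m$ probability $\rho^{n+1}2^{-n}/n$, and its law does not depend on $\varepsilon$. Hence $R\to2^n\rho^{-(n+1)}$. For $\rho=(n+1)/(n+2)$, this is less than six times $2^{n-1}$.

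In contrast, consider a sampler that remembers whether it has reached the diagonal:

- It chooses the entry state uniformly and never chooses a repair.
- Before reaching the diagonal, it chooses type 2 and type 1 failures with probabilities $1-\varepsilon$ and $\varepsilon$.
- Afterwards it exchanges these probabilities, except that it always chooses type 1 on the diagonal.

Define $e$ and $f$ relative to the first diagonal visit. A path then contributes $O(\varepsilon^{e+f})$ to $R$, and each $\omega_m$ contributes $1/n+O(\varepsilon)$. Therefore $R=1+O(\varepsilon)$.

In this example $\theta\gamma'$ is of order $\varepsilon^{n+1}$, whereas $\gamma$ is of order $\varepsilon$. Some such disparity is necessary. In any model with $|\theta S|\le k$ on $\Omega$, Equation 3.3 gives $R(p)\le k\gamma/|\theta\gamma'|$.

### 4.2 A Birth and Death Example

When cycles are allowed, a dominant path can retrace its own steps. The same effect is the familiar reason for switching off failure biasing after a system failure [7]. Here it occurs before the system fails.

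Let $O=\{0,\dots,n\}$ with $n=N-1\ge2$, and let there be one failed state. The transitions are:

- $i\to i+1$ for $i<n$, and $1\to F$, each at rate $\varepsilon$;
- $i\to i-1$ for $1\le i<n$, $n\to0$ and $F\to0$, each at rate 1;
- $n\to n-1$ at rate $\theta$, with $\theta_0=1$.

On a failure path, $S$ is half the number of visits to $n$. The path $\omega^*$ that climbs directly to $n$, descends to 1 and then fails has probability $(1+O(\varepsilon))\varepsilon^n/2$.

Every other failure path through $n$ has $e\ge1$ additional upward steps. There are at most $4^{n+e}$ such paths, each with probability at most $\varepsilon^{n+e}$ and score at most $(e+1)/2$. Thus $\omega^*$ contributes a fraction $1-O(\varepsilon)$ of $b=\gamma'$.

The path $\omega^*$ leaves each of the states $1,\dots,n-1$ by two different transitions. Every state-dependent law therefore has $Q(\omega^*)\le4^{-(n-1)}$. Hence $R^*\ge(1-O(\varepsilon))4^{N-2}$, which proves the lower bound in (3.2).

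## 5 Other Estimators

### 5.1 Steady-State Unavailability

The steady-state gradient estimator of [13, Equation 4.11] combines four cycle averages, whose errors might cancel. In the triangular example, such cancellation does not remove the loss.

**Proposition 1** *In the triangular example, estimate the derivative of steady-state unavailability by the regenerative ratio method with discrete-time conversion. Suppose all four averages use the same cycles, drawn from a state-dependent law $Q$ that gives every cycle positive probability. Then the asymptotic squared coefficient of variation per cycle is at least $(1-O(\varepsilon))2^{n-1}$, uniformly in $Q$.*

**Proof.** The conditional mean down time in a cycle is $1_\Omega$. Let $H$ be the conditional mean cycle length. Every nonzero state returns to 0 at rate 1, so the mean of $H$ is $l=1+1/\varepsilon$ for all $\theta$. The required derivative is therefore $\gamma'/l$.

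By the delta method, the asymptotic squared coefficient of variation is $(\gamma')^{-2}\sum P^2Y^2/Q$. The sum runs over all cycles, and

$$
Y=1_\Omega S-\frac{\gamma'}lH-\frac\gamma l(H'+HS)
$$

has mean zero under $P$. We have $\gamma/l=O(\varepsilon^2)$ and $\gamma'=O(\varepsilon^n)$. On $\omega_m$, we also have $H=l+O(1)$, $H'=O(1)$ and $S=\sigma$. Hence $Y(\omega_m)=(1+O(\varepsilon))S(\omega_m)$. Keep only these $n$ terms, and apply (4.1) and Lemma 1 of the Appendix. ∎

### 5.2 Estimators That Use Local Information

One might instead change the estimator, for instance by filtering or by adding control variates computed along the path. A lower bound for this wider class requires a family of models, since the constant $\gamma'$ is an exact estimator for a single model.

For $1\le m<n$, multiply the rates of

$$
(m,0)\to(m,1),\qquad (m,m)\to(m+1,m),\qquad (n,m)\to(n+1,m)
$$

by $\xi_{m1},\xi_{m2},\xi_{m3}\in\{1,2\}$, respectively. Attach each multiplier to the origin of its transition. An estimator $D_\xi(\omega)$ is *local* if it depends on $\xi$ only through the multipliers attached to states visited by $\omega$.

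**Proposition 2** *Let $n\ge2$, and let $\varepsilon$ be sufficiently small, depending only on $n$. Let $Q$ be a state-dependent law that does not depend on $\xi$. If a local estimator is unbiased for $\gamma'_\xi$ under $Q$ for every $\xi$, then for some $\xi$ its relative second moment is at least $2^{n-17}$.*

The proof is in the Appendix. The one-bit sampler of Section 4.1 is also independent of $\xi$, and (2.1) is local. For that combination, the limiting relative second moment is at most 8 for every $\xi$, because the limiting contributions of the paths $\omega_m$ differ by at most that factor.

### 5.3 Dependence on the Step Number

Allowing the kernel to depend on the step number does not remove the worst case. Modify the triangular example so that the only transition from 0 is to $(1,0)$. Give the transition $(i,0)\to(i,1)$ rate $\varepsilon^{n+1-i}$. State $(i,j)$ can now be reached only at step $i+j$, so the step number carries no additional information.

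A failure path that leaves the axis at $(i,0)$ and ends at $(n+1,j)$ has probability $(1+O(\varepsilon))\varepsilon^{2n+j-i}$. Visiting the diagonal requires $j\ge i$, with equality for exactly one such path for each $i$. Lemma 1 applies to these $n$ paths with the same proof, and it gives $R(Q)\ge(1-O(\varepsilon))2^{n-1}$.

## 6 Summary and Directions for Future Work

State-dependent importance sampling loses nothing for a failure probability. For the likelihood ratio estimator of its derivative, the worst-case loss is $2^{\sqrt{2N}}$ in acyclic models and $4^N$ in general, up to polynomial factors. Our upper bounds are existence results, since the kernel (3.5) involves unknown expectations. We leave open the following problems:

1. finding the exact polynomial factors in Theorem 1;
2. determining the worst-case loss for mixtures of $r$ state-dependent laws;
3. approximating the two-phase sampler efficiently in large models, as is done for the failure probability in [9].

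## 7 Appendix

### 7.1 Lower Bounds

**Lemma 1** *In the triangular example, let $Q$ be state-dependent and let $J\subseteq\{1,\dots,n\}$ have $\ell\ge1$ elements. For $m\in J$, let $V_m$ be an event on which the path visits $(m,0)$, $(m,m)$ and $(1+\max J,m)$. Then*

$$
\prod_{m\in J}Q(V_m)\le(\ell\,2^{\ell-1})^{-\ell},\qquad\sum_{m\in J}\frac1{Q(V_m)}\ge\ell^22^{\ell-1}.
$$

**Proof.** Both coordinates are nondecreasing until a repair ends the path. On $V_m$, the path therefore runs straight between the three listed states.

Let $a_m$ be the probability that the path makes the transition $(m,0)\to(m,1)$. A path makes at most one such transition, so $\sum_m a_m\le1$ and $\prod_{m\in J}a_m\le\ell^{-\ell}$. By the Markov property, $Q(V_m)$ is at most $a_m$ times the product of the transition probabilities along the rest of the prescribed segment.

For $m<m'$ in $J$, both segments pass through $(m',m)$. Segment $m$ leaves it by a type 1 failure, and segment $m'$ leaves it by a type 2 failure. The product of these two probabilities is at most $1/4$. Different pairs give different states, so

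$$
\prod_{m\in J}Q(V_m)\le\ell^{-\ell}4^{-\ell(\ell-1)/2}.
$$

This is the first claim. The second follows from the inequality of arithmetic and geometric means. ∎

**Proof of Theorem 2.** Let $Q$ be a mixture of $Q_1,\dots,Q_r$. Assign each $m$ to a component $k$ that maximizes $Q_k(\omega_m)$, so that $Q(\omega_m)\le Q_k(\omega_m)$. Suppose component $k$ receives $\ell_k$ indices. By (4.1), Lemma 1 and the convexity of $x^22^{x-1}$ on $[0,\infty)$,

$$
R(Q)\ge\frac{\beta^2}{n^2}\sum_{k=1}^r\ell_k^22^{\ell_k-1}\ge\frac{\beta^2}r2^{n/r-1}.
$$

For part 2, call $\omega_m$ *light* if $Q(\omega_m)\le2^{-\ell}$. By Lemma 1, at most $\ell$ of the $n$ paths are not light. A light path is sampled with probability at most $Mn2^{-\ell}$. The contribution of all other failure paths to $\bar D$ is nonnegative, and by (4.1) its mean is at most $(\ell/n+1-\beta)\gamma'$. Markov's inequality completes the proof. ∎

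**Proof of Proposition 2.** The paths $\omega_m$ still dominate, so

$$
\gamma'_\xi=\frac{\varepsilon^n}n\Big(1+\sum_{m<n}\xi_{m1}\xi_{m2}\xi_{m3}+O(\varepsilon)\Big).
$$

Let $\Delta_m$ be the third mixed difference in $\xi_{m1},\xi_{m2},\xi_{m3}$, which is an alternating sum of eight terms. Then $\Delta_m\gamma'_\xi=(1+O(\varepsilon))\varepsilon^n/n$.

Let $V_m$ be the event that the path visits $(m,0)$, $(m,m)$ and $(n,m)$. These events are disjoint, and locality gives $\Delta_mD_\xi=0$ outside $V_m$. Unbiasedness and the Schwarz inequality yield

$$
(\Delta_m\gamma'_\xi)^2\le Q(V_m)\,E_Q[(\Delta_mD_\xi)^2;V_m]\le64\,Q(V_m)\operatorname{avg}E_Q[D_\xi^2;V_m],
$$

where the average is over the eight values.

In particular $Q(V_m)>0$. Divide by it, average over the remaining multipliers and sum over $m<n$. Lemma 1 gives

$$
\max_\xi E_QD_\xi^2\ge(1-O(\varepsilon))\frac{\varepsilon^{2n}}{64n^2}(n-1)^22^{n-2}\ge(1-O(\varepsilon))\,\varepsilon^{2n}2^{n-10}.
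$$

Finally, $(\gamma'_\xi)^2\le(1+O(\varepsilon))64\varepsilon^{2n}$. None of the error terms depends on $Q$ or on the estimator. ∎

### 7.2 The Upper Bound for Acyclic Models

Given a function $v$ on a finite ordered set, call a subset *increasing* if $v$ is strictly increasing on it, and *decreasing* if $v$ is strictly decreasing on it. The empty set is both.

The values of $v$ need not be monotone along a simulated path. The next lemma shows that monotone subsets nevertheless control the second moment.

**Lemma 2** *Let $v>0$ on $\{1,\dots,k\}$. Suppose $K$ and $\hat K(x,y)=K(x,y)v(y)/v(x)$ are substochastic matrices that vanish unless $y>x$. Suppose also that*

$$
0<t_x<1,\qquad Q(x,y)\ge t_x\hat K(x,y)+(1-t_x)K(x,y),\qquad 0\le e_x\le1-\sum_y\hat K(x,y).
$$

*If*

$$
f(x)\le\frac{e_x}{t_x}+\sum_y\frac{\hat K(x,y)^2}{Q(x,y)}f(y)\quad\text{for all }x,
$$

*then $f(x)\le\max_I\prod_{y\in I}t_y^{-1}$ for all $x$, where $I$ ranges over increasing sets.*

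**Proof.** For $r>0$, let $M_i(r)$ be the maximum of $\prod_{y\in I}t_y^{-1}$ over increasing sets $I\subseteq\{i,\dots,k\}$ on which $v>r$. Set $M_{k+1}\equiv1$. Then $M_i(r)\ge1$, and $M_i(r)$ is nonincreasing in both $i$ and $r$. Put $\Lambda_i(u)=\int_0^uM_i(r)\,dr$. It suffices to prove, by backward induction on $i$, that

$$
f(i)\le\Lambda_i(v(i))/v(i).
$$

Fix $i$, and write $u=v(i)$, $t=t_i$, $m=M_{i+1}(u)$ and $T=\Lambda_i(u)/u$. For $r<u$, we may prepend $i$ to a set attaining $m$. Thus $M_i(r)\ge m/t$ for $r<u$, and so $T\ge m/t$.

Since $M_{i+1}$ is nonincreasing and $\Lambda_{i+1}(u)\le uT$, every $z>0$ satisfies

$$
\frac{\Lambda_{i+1}(uz)}u\le T+m(z-1)=\Big(T-\frac mt\Big)+\frac mt(tz+1-t). \tag{7.1}
$$

For $y>i$, let $z_y=v(y)/u$. The induction hypothesis gives $f(y)\le\Lambda_{i+1}(uz_y)/(uz_y)$. The assumption on $Q$ gives

$$
\frac{\hat K(i,y)^2}{Q(i,y)}\le K(i,y)\frac{z_y^2}{tz_y+1-t}.
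$$

Combining these bounds with (7.1) and $m\ge1$, we obtain

$$
f(i)\le\Big(T-\frac mt\Big)\sum_yK(i,y)\frac{z_y}{tz_y+1-t}+\frac mt\Big(e_i+\sum_y\hat K(i,y)\Big). \tag{7.2}
$$

The identity $(tz+1-t)((1-t)z+t)=z+t(1-t)(z-1)^2$ shows that $z/(tz+1-t)\le(1-t)z+t$. The first sum in (7.2) is therefore at most $\sum_y[(1-t)\hat K(i,y)+tK(i,y)]\le1$. The last factor in (7.2) is also at most 1. Hence $f(i)\le T$. ∎

We next choose the weights. The fact that increasing and decreasing sets meet at most once is familiar from the Erdős–Szekeres theorem [8]. Counting the meetings of pairs of paths also gives square-root bounds for distance preservers [4].

**Lemma 3** *Let $v$ be a function on an ordered set of at most $N$ elements. Let $\mathcal C$ consist of the pairs $(I,J)$ in which $I$ is increasing, $J$ is decreasing, and every element of $I$ precedes every element of $J$. Then*

$$
\inf_{0<w_x<1}\ \max_{(I,J)\in\mathcal C}\ \prod_{x\in I}\frac1{w_x}\prod_{x\in J}\frac1{1-w_x}\le2^{\sqrt{2N}}.
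$$

**Proof.** For a distribution $\mu$ on $\mathcal C$, put $a_x=\mu\{x\in I\}$ and $b_x=\mu\{x\in J\}$. The expected binary logarithm of the product is

$$
\phi(w,\mu)=-\sum_x[a_x\log_2w_x+b_x\log_2(1-w_x)].
$$

This function is continuous, convex in $w$ and linear in $\mu$. Both domains are convex, and that of $\mu$ is compact. Under these conditions, Sion's theorem [16] gives $\inf_w\max_\mu\phi=\sup_\mu\inf_w\phi$.

Fix $\mu$, and draw $(I,J)$ and $(I',J')$ independently from it. Each of $I\cap J'$ and $I'\cap J$ has at most one element. They cannot both be nonempty, since $x\in I\cap J'$ and $y\in I'\cap J$ would give both $x<y$ and $y<x$. Taking expectations gives $2\sum_xa_xb_x\le1$.

The binary entropy satisfies $H_2(q)\le[4q(1-q)]^{1/\ln4}$ by [17], and hence $H_2(q)\le2\sqrt{q(1-q)}$. Omitting terms with $a_x+b_x=0$, we conclude that

$$
\inf_w\phi(w,\mu)=\sum_x(a_x+b_x)H_2\Big(\frac{a_x}{a_x+b_x}\Big)\le2\sum_x\sqrt{a_xb_x}\le2\sqrt{N/2}=\sqrt{2N}.\quad∎
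$$

**Proposition 3** *In an acyclic model with at most $N$ operational states, any positive rewards satisfy*

$$
\inf_w\sum_\omega\frac{\pi(\omega)^2}{Q_w(\omega)}\le N^22^{\sqrt{2N}}.
$$

**Proof.** Order $O^+$ topologically and write $Q=Q_w$. Let $\Phi(z)$ be the sum of $\prod A^2/Q$ over paths from 0 to $z$. Let $\Psi(y)$ be the sum of $\prod p^2/Q$ over paths from $y$ to $F$, with $\Psi=1$ on $F$.

A failure path has at most $N$ transitions, so $\pi(\omega)^2\le N\sum_j\pi(\omega,j)^2$. By (3.4) and the inequality $Q(z,y)\ge w_zB(z,y)$,

$$
\sum_\omega\frac{\pi(\omega)^2}{Q(\omega)}\le N\sum_{z\in O^+}\frac{\Phi(z)}{w_z}\sum_yB(z,y)\Psi(y). \tag{7.3}
$$

Apply Lemma 2 to the states up to and including $z$, with $K=p$, $\hat K=A$, $t=w$ and $e_x=1_{\{x=z\}}$. The solution of its recursion with equality has $f(0)=\Phi(z)/w_z$. Thus $\Phi(z)/w_z\le\prod_{x\in I}w_x^{-1}$ for some increasing set $I$ of these states.

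Apply the lemma again to the states after $z$, with $1/v$ in place of $v$. Take $K=A$, $\hat K=p$, $t=1-w$, $e_x=p(x,F)$ and $f=\Psi$. This gives a decreasing set $J$ of states after $z$ such that $\Psi(y)\le\prod_{x\in J}(1-w_x)^{-1}$ for all $y>z$. The same bound holds trivially on $F$.

Since $\sum_yB(z,y)\le1$, each of the at most $N$ terms in (7.3) is bounded by the maximum in Lemma 3. ∎

To handle scores of either sign, put $g(x)=\mathbf E_xS$, with $g=0$ on $F$, and let

$$
d(x,y)=s(x,y)+g(y)-g(x).
$$

Then $\sum_yp(x,y)d(x,y)=0$ and $S=g(X_0)+\sum_{k<\tau}d(X_k,X_{k+1})$. The terms $d(X_k,X_{k+1})$ are the increments of the martingale of conditional expectations of $S$.

**Proof of the upper bound in (3.1).** Let $\delta=\mathbf E_0|S|/N$. Set $c(0,y)=|g(0)+d(0,y)|+\delta$, and $c(x,y)=|d(x,y)|+\delta$ for $x\ne0$. Then $|S|\le C$.

The first term $g(0)+d(0,X_1)=\mathbf E_0[S\mid X_1]$ has mean absolute value at most $\mathbf E_0|S|$. Each of the at most $N-1$ later increments has mean absolute value at most $2\mathbf E_0|S|$. Hence $v(0)\le2N\mathbf E_0|S|$. By (3.3),

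$$
R(Q_w)\le4N^2\sum_\omega\frac{\pi(\omega)^2}{Q_w(\omega)},
$$

and Proposition 3 completes the proof. ∎

### 7.3 The Upper Bound for General Models

Throughout this subsection, $Q=(A+B+p)/2$. Let $\Gamma(x)=\sum_{k\ge0}p^k(x,x)$ be the expected number of visits to $x$ starting from $x$.

**Lemma 4** *Let the rewards be positive. Along any path segment of positive $p$-probability, $\prod p/Q\le2^N$. If the segment stays in $O^+$, then also $\prod A/Q\le2^{N-1}$. Furthermore,*

$$
\sum_\omega\frac{\pi(\omega)^2}{Q(\omega)}\le2N4^N.
$$

**Proof.** Decompose the transitions of the segment into directed cycles and one simple path. Around a cycle, $\prod A=\prod p$. Since $Q\ge\sqrt{Ap}$, each cycle contributes at most 1 to either product. Each transition of the simple path contributes at most 2. This proves the first two claims.

Put $\alpha=B/(A+B+p)$ on the support of $p$. By (3.4) and the first two claims,

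$$
\frac{\pi(\omega)}{Q(\omega)}\le4^N\sum_{j<\tau}\alpha(X_j,X_{j+1}).
$$

It remains to show that the last sum has mean at most $2N$ under $\pi$.

Generate $\pi$ in two phases. From $x$, the next state has law $A+B$ in the first phase and $p$ in the second. In either case, the conditional mean of $\alpha$ is at most $\sum_yB(x,y)$. Since $A^k(x,x)=p^k(x,x)$, the expected number of visits to $x$ in each phase is at most $\Gamma(x)$.

Counting only the rewards earned on leaving $x$ gives $v(x)\ge\Gamma(x)\sum_yp(x,y)c(x,y)$. Equivalently, $\Gamma(x)\sum_yB(x,y)\le1$. Each state therefore contributes at most 1 in each phase. ∎

Paths can now be arbitrarily long, so replacing every increment by its absolute value could lose an unbounded factor. We separate small and large increments instead, in the manner of the Davis decomposition of a martingale. Let $u(x)=\mathbf E_x|S-g(x)|$. If $u(x)=0$, then $d(x,y)=0$ whenever $p(x,y)>0$.

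**Lemma 5** *For $x\in O^+$, we have $\mathbf P_0\{\text{visit }x\}\,u(x)\le2\mathbf E_0|S|$. If $u(x)>0$, then with $\kappa=3000$,*

$$
\Gamma(x)\sum_yp(x,y)\min\Big\{|d(x,y)|,\frac{d(x,y)^2}{u(x)}\Big\}\le\kappa\,u(x).
$$

**Proof.** If $Z$ has mean zero and $a$ is a constant, then $E|Z|\le E|a+Z|+|a|\le2E|a+Z|$. Applying this conditionally at the first visit to $x$ proves the first claim.

For the second, rescale so that $u(x)=1$, and start the chain at $x$. Let $M_k=\sum_{i<k\wedge\tau}d(X_i,X_{i+1})$. Doob's inequality gives $\mathbf P_x\{\sup_k|M_k|>8\}\le1/8$.

The number $\nu$ of visits to $x$ is geometric with mean $\Gamma(x)$, so $\mathbf E_x\nu^2\le2\Gamma(x)^2$. The Schwarz inequality then gives $\mathbf E_x[\nu;\sup_k|M_k|>8]\le\Gamma(x)/2$. Consequently, the expected number of times $k$ with $X_k=x$ and $|M_k|\le8$ is at least $\Gamma(x)/2$.

Let $\psi(z)=\sqrt{1+z^2}$. The remainder $\psi(a+z)-\psi(a)-\psi'(a)z$ is always nonnegative. Since $\psi''\ge82^{-3/2}$ on $[-9,9]$, the remainder is at least $\frac12\,82^{-3/2}\min\{|z|,z^2\}$ when $|a|\le8$.

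Sum these expansions along the path. The linear terms have total mean zero, because they are bounded martingale increments and $\mathbf E_x\tau<\infty$. Therefore

$$
1\ge\mathbf E_x\psi(M_\tau)-1\ge\frac{\Gamma(x)}{4\cdot82^{3/2}}\sum_yp(x,y)\min\{|d(x,y)|,d(x,y)^2\}.
$$

The claim follows because $4\cdot82^{3/2}<3000$. ∎

**Proof of the upper bound in (3.2).** Let $d^\circ(x,\cdot)$ be $d(x,\cdot)1_{\{|d(x,\cdot)|\le u(x)\}}$ minus its mean under $p(x,\cdot)$. Lemma 5 gives

$$
\Gamma(x)\sum_yp(x,y)d^\circ(x,y)^2\le\kappa u(x)^2,\qquad\Gamma(x)\sum_yp(x,y)|d(x,y)-d^\circ(x,y)|\le2\kappa u(x). \tag{7.4}
$$

Choose the rewards

$$
c(x,y)=|d(x,y)-d^\circ(x,y)|+\frac{u(x)}{\Gamma(x)}+|g(0)|1_{\{x=0\}}+\frac{\mathbf E_0|S|}{\mathbf E_0\tau}.
$$

The second term ensures that $v(x)\ge u(x)$. The expected number of visits to $x$ from 0 is $\mathbf P_0\{\text{visit }x\}\Gamma(x)$. Thus (7.4) and the first claim of Lemma 5 give

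$$
v(0)\le[2N(2\kappa+1)+2]\,\mathbf E_0|S|\le4(\kappa+1)N\,\mathbf E_0|S|. \tag{7.5}
$$

Let $Z_x=\sum_{k<\tau}1_{\{X_k=x\}}d^\circ(x,X_{k+1})$. Then $|S|\le C+\sum_x|Z_x|$, so

$$
S^2\le2C^2+2N\sum_xZ_x^2.
$$

Orthogonality of martingale increments and (7.4) give $\mathbf E_xZ_x^2\le\kappa v(x)^2$.

Only paths that visit $x$ can have $Z_x\ne0$. Split such a path at its first visit to $x$, and call the initial segment $\eta$. Then $p(\eta)=A(\eta)v(0)/v(x)$. Also $\sum_\eta A(\eta)\le1$, since $A$ is substochastic. Applying Lemma 4 to the two segments, we obtain

$$
\sum_\omega\frac{p(\omega)^2Z_x(\omega)^2}{Q(\omega)}\le2^{N-1}\frac{v(0)^2}{v(x)^2}\cdot2^N\,\mathbf E_xZ_x^2\le\frac\kappa2\,4^Nv(0)^2.
$$

Lemma 4 also gives $\sum_\omega p(\omega)^2C(\omega)^2/Q(\omega)\le2N4^Nv(0)^2$. Hence

$$
\sum_\omega\frac{p(\omega)^2S(\omega)^2}{Q(\omega)}\le(4N+\kappa N^2)\,4^Nv(0)^2.
$$

By (3.3) and (7.5), $R(Q)\le16(\kappa+1)^2(\kappa+4)N^44^N$. This completes the proof of Theorem 1. ∎
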